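\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\arccot}{\operatorname{arccot}}

\begin{document}

\title{A Sharp Rank Limit for Nuclear Norm Minimization under Arbitrary Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization is the standard convex method for recovering a low-rank matrix from linear measurements. Null space conditions decide whether it succeeds for a given measurement operator, but they do not say how well the best operator can do. In this paper, we determine the largest rank at which some operator recovers all matrices while saving a constant fraction of the measurements. For $n\times n$ matrices it is $(\beta_*+o(1))n$, where $\beta_*=0.2763\ldots$, whereas rank minimization reaches $n/2$. For rank $\beta n$ with $\beta_*<\beta<1/2$, the optimal number of measurements is $n^2-\Theta(n)$, and the lower bound holds for every unitarily invariant convex objective. We obtain the corresponding limit for every aspect ratio. These results follow from a general theorem: every subspace of dimension much larger than $n$ contains a matrix whose normalized singular values asymptotically majorize those of a Gaussian matrix. The main step is a new extremal property of the Marchenko--Pastur law among the solutions of the matrix Dyson equation.
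\end{abstract}

\section{INTRODUCTION}

Many problems in signal processing, statistics and control ask for a low-rank matrix $X\in\R^{n_1\times n_2}$, $n_1\le n_2$, given $b=\A(X)$, where $\A:\R^{n_1\times n_2}\to\R^m$ is linear. Minimizing the rank is intractable in general, and the usual substitute is nuclear norm minimization \cite{RFP}:
\begin{align}\label{eq:nnm}
&{\rm minimize\ }\|Y\|_*\nonumber\\
&{\rm subject\ to\ }\A(Y)=b.
\end{align}
With $O(rn_2)$ Gaussian measurements, (\ref{eq:nnm}) recovers all matrices of rank at most $r$ \cite{CP}.

Success depends on $\A$ only through its null space. Recht, Xu and Hassibi \cite{RXH} and Oymak and Hassibi \cite{OH} characterized the null spaces for which all matrices of rank at most $r$ are recovered. Yi and Xu \cite{YX} gave the exact condition for recovering one given matrix; see also \cite{HP}. These conditions hold for every operator, but precise thresholds have been derived from them mainly for random operators \cite{RXH,OH,ALMT}. For arbitrary operators, the lower bounds known to us come from dimension counting or from Gelfand widths \cite{CDK}. Such bounds also apply to nonconvex decoders, so they do not show what is lost by the convex relaxation.

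For Gaussian operators the loss is visible. Consider $n\times n$ matrices of rank $r=\beta n$. Rank minimization recovers all of them from $4r(n-r)$ generic measurements \cite{ENP}, so it saves a constant fraction of the $n^2$ measurements for every $\beta<1/2$. In contrast, the sufficient sampling rate for (\ref{eq:nnm}) in \cite[Theorem 2]{OH} reaches $1$ at $\beta_*=0.2763\ldots$. This number comes from the quarter circle law for the singular values of a Gaussian matrix. A designed null space need not obey that law, and there are null spaces that work for ranks up to $n/2$. One may therefore hope to close the gap by choosing $\A$ well.

In this paper, we prove that this is impossible. For $\beta>\beta_*$, every operator for which (\ref{eq:nnm}) recovers all matrices of rank $\beta n$ has a null space of dimension $O(n)$. This order is attained for all $\beta<1/2$. Thus the largest number of measurements that can be saved drops from order $n^2$ to order $n$ exactly at $\beta_*$. The same holds for rectangular matrices, with the Marchenko--Pastur law in place of the quarter circle law.

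The proof has three steps. We first alter the null space by a low-rank scaling, in the spirit of Forster \cite{Forster} and Gurvits \cite{Gurvits}, so that no row or column direction carries too much variance. By a theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH}, a Gaussian element of the new space is then described by a matrix Dyson equation. Finally, we prove that the singular values given by any such equation are at least as spread out as the Marchenko--Pastur law. This comparison is the main new ingredient. It starts from the polar decomposition of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}.

The rest of the paper is arranged as follows. Section \ref{sec:prelim} recalls the null space conditions and gives an example that passes $\beta_*$. Section \ref{sec:main} states the main theorems and the key lemmas, and proves the theorems. Section \ref{sec:sparse} compares the result with sparse recovery. The two new lemmas are proved in the Appendix.

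\textbf{Notations}: The singular values of $W$ are $\sigma_1(W)\ge\dots\ge\sigma_{n_1}(W)$. We write $\|W\|_{(r)}=\sum_{i\le r}\sigma_i(W)$, and $\|W\|_*$, $\|W\|_F$, $\|W\|$ for the nuclear, Frobenius and spectral norms. For $W\neq0$ and $p>0$, we put
\[
R_{r,p}(W)=\sum_{i\le r}\sigma_i(W)^p\Big/\sum_{i\le n_1}\sigma_i(W)^p .
\]
The null space of $\A$ is $\mathcal N(\A)$. Subspaces and dimensions are over $\R$, with inner product $\re\Tr(A^*B)$. The semidefinite order is $\preceq$, and $t_\pm=\max(\pm t,0)$. The quantile function of a probability measure $\mu$ on $[0,\infty)$ is the nonincreasing function $s(u)=\inf\{x\ge0:\mu((x,\infty))\le u\}$, $0<u<1$.

\section{PRELIMINARIES}\label{sec:prelim}

We say that $\A$ \emph{recovers rank $r$} if every $X$ of rank at most $r$ is the unique solution to (\ref{eq:nnm}) with $b=\A(X)$. Let $m_*(n_1,n_2,r)$ be the least $m$ for which such an operator exists.

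Let $X=U\Sigma V^T$ be a compact singular value decomposition, and let $\bar U,\bar V$ complete $U,V$ to orthogonal matrices. Recovery of $X$ is governed by the sign of
\begin{align}\label{eq:weak}
\Tr(U^TWV)+\|\bar U^TW\bar V\|_*,\qquad W\in\mathcal N(\A),
\end{align}
together with the analysis in \cite{YX} of the case where this quantity vanishes. If $U$ and $-V$ consist of the leading $r$ singular vectors of $W$, then (\ref{eq:weak}) equals $\|W\|_*-2\|W\|_{(r)}$. This choice is the worst one.

{\bf Strong null space condition \cite[Lemma 6]{OH}:} The operator $\A$ recovers rank $r$ if and only if
\begin{align}\label{eq:strong}
2\|W\|_{(r)}<\|W\|_*\quad\text{for all nonzero }W\in\mathcal N(\A).
\end{align}

Hence $n_1n_2-m_*$ is the largest dimension of a subspace satisfying (\ref{eq:strong}).

If $n_1/n_2\to\gamma\in(0,1]$, the singular values of a standard Gaussian matrix, divided by $\sqrt{n_2}$, have the limiting Marchenko--Pastur density
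\begin{align}\label{eq:mp}
\rho_\gamma(y)=\frac{\sqrt{\big((1+\sqrt\gamma)^2-y^2\big)\big(y^2-(1-\sqrt\gamma)^2\big)}}{\pi\gamma y},\qquad |y-1|<\sqrt\gamma .
\end{align}
Let $q_\gamma$ be its quantile function. We define $L_{\gamma,p}$ and $\beta_*(\gamma)$ by
\begin{align}
L_{\gamma,p}(\beta)=\frac{\int_0^\beta q_\gamma(u)^p\,du}{\int_0^1q_\gamma(u)^p\,du},\qquad L_{\gamma,1}\big(\beta_*(\gamma)\big)=\frac12 .
\end{align}
Since $q_\gamma$ is strictly decreasing, $\beta_*(\gamma)<1/2$. For $\gamma=1$, the substitution $q_1(\beta)=2\cos\varphi$ gives $\beta=(2\varphi-\sin2\varphi)/\pi$ and $L_{1,1}(\beta)=\sin^3\varphi$. Therefore
\begin{align}
\beta_*(1)=\frac{2\varphi_*-\sin2\varphi_*}{\pi}=0.2763\ldots,\qquad \varphi_*=\arcsin 2^{-1/3}.
\end{align}

A single Gaussian matrix in the null space violates (\ref{eq:strong}), with high probability, once $r/n_1$ exceeds $\beta_*(\gamma)$ by a fixed amount. Structured null spaces can do better. Define linear maps $\Gamma_j:\R^j\to\R^{2^{j-1}\times2^{j-1}}$ by $\Gamma_1(x)=x$ and
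\begin{align}\label{eq:clifford}
\Gamma_{j+1}(x,t)=\begin{bmatrix}tI&-\Gamma_j(x)^T\\ \Gamma_j(x)&tI\end{bmatrix}.
\end{align}
By induction, $\Gamma_j(x)^T\Gamma_j(x)=\|x\|_2^2I$. This is a classical construction of Hurwitz--Radon type \cite{Shapiro}. All singular values of $\Gamma_j(x)$ are equal, so an operator with null space $\Gamma_j(\R^j)$ recovers every rank below $n/2$, where $n=2^{j-1}$.

This example saves only $1+\log_2n$ measurements. How many can be saved beyond $\beta_*$ by the best possible design? The next section gives the answer.

\section{THE RANK LIMIT FOR ARBITRARY OPERATORS}\label{sec:main}

Our main results are Theorems \ref{thm:main} and \ref{thm:subspace}. In both, $n_1\le n_2$, $n_1\to\infty$ and $n_1/n_2\to\gamma\in(0,1]$.

\begin{thm}\label{thm:main}
Let $r/n_1\to\beta\in(0,1/2)$. There are constants $c,C>0$, depending only on $\beta$ and $\gamma$, such that the following hold for all large $n_1$.

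\noindent(1) If $\beta<\beta_*(\gamma)$, then $m_*(n_1,n_2,r)\le(1-c)\,n_1n_2$.

\noindent(2) If $\beta>\beta_*(\gamma)$, then
\begin{align}\label{eq:main}
n_1n_2-Cn_1\le m_*(n_1,n_2,r)\le n_1n_2-cn_1 .
\end{align}
Moreover, in case (2), for every linear operator $\A$ with $m<n_1n_2-Cn_1$ there are a matrix $X$ of rank $r$ and a matrix $Y$ such that $\A(Y)=\A(X)$, $\|Y\|_*<\|X\|_*$, and $f(Y)\le f(X)$ for every unitarily invariant convex function $f$.
\end{thm}

Part (1) is due to Oymak and Hassibi \cite{OH} in the square case, and we include it to show that the threshold is sharp. The main assertion is the lower bound in (\ref{eq:main}). For instance, at rank $0.28n$, rank minimization needs fewer than $0.81n^2$ measurements, while (\ref{eq:nnm}) needs $n^2-O(n)$ however they are chosen.

The lower bound comes from the following theorem, which covers both real and complex matrices.

\begin{thm}\label{thm:subspace}
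Fix $p>0$. Let $\V\subset\C^{n_1\times n_2}$ be any sequence of real-linear subspaces with $\dim\V/n_1\to\infty$. Then there are nonzero matrices $W\in\V$ such that
\begin{align}
R_{r,p}(W)\ge L_{\gamma,p}(r/n_1)-o(1)\qquad\text{uniformly in }1\le r\le n_1 .
\end{align}
\end{thm}

For $p<1$, Theorem \ref{thm:subspace} gives the same lower bound for Schatten-$p$ minimization whenever $L_{\gamma,p}(\beta)>1/2$. Indeed, if $-X$ is the best rank-$r$ approximation of $W$, then $X+W$ has smaller quasi-norm than $X$. For $p=2$, it is a converse to the construction of highly entangled random subspaces in \cite{HLW}. It says that every subspace of dimension much larger than $n_1$ contains a state that is, asymptotically and in the order of majorization, no more entangled than a random state.

We need four lemmas. The first puts a subspace in a good position by a change of low rank.

\begin{lem}\label{lem:scaling}
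Let $\V\subset\C^{n_1\times n_2}$ have dimension $d\ge1$, and let $k\ge1$ be an integer. Suppose that every nonzero element of $\V$ has rank greater than $2k$. Then there are matrices $0\prec P\preceq I$ and $0\prec Q\preceq I$, with $I-P$ and $I-Q$ of rank at most $k$, such that an orthonormal basis $B_1,\dots,B_d$ of $P\V Q$ satisfies
\begin{align}
\sum_jB_jB_j^*\preceq\frac dk\,I,\qquad\sum_jB_j^*B_j\preceq\frac dk\,I .
\end{align}
\end{lem}

The next two lemmas concern arbitrary matrices $A_1,\dots,A_d\in\C^{n_1\times n_2}$. Let $g_j$ be independent real standard Gaussian variables. Let $\xi_j$ be free standard semicircular elements of a $C^*$-algebra with a faithful tracial state $\tau$. Put $n=n_1+n_2$ and
\[
Z=\sum_jg_jA_j,\qquad Z_{\rm free}=\sum_jA_j\otimes\xi_j,\qquad \tilde A_j=\begin{bmatrix}0&A_j\\A_j^*&0\end{bmatrix},\qquad \Phi(Y)=\sum_j\tilde A_jY\tilde A_j .
\]
The \emph{free singular value law} of $(A_j)$ is the distribution $\mu$ of $(Z_{\rm free}Z_{\rm free}^*)^{1/2}$ under $n_1^{-1}\Tr\otimes\tau$.

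\begin{lem}[\cite{BBvH,HT}]\label{lem:free}
Let $\sigma_0^2=\|\Phi(I)\|$, and let $v_0^2$ be the spectral norm of the matrix $[\Tr(\tilde A_i\tilde A_j)]_{i,j}$. Then $\mu$ is supported in $[0,2\sigma_0]$, and for every integer $l\ge1$,
\begin{align}\label{eq:moments}
\Big|\Big(\frac2n\,\E\sum_i\sigma_i(Z)^{2l}\Big)^{\frac1{2l}}-\Big(\frac{2n_1}n\int x^{2l}\,d\mu(x)\Big)^{\frac1{2l}}\Big|\le2l^{3/4}\sqrt{\sigma_0v_0}.
\end{align}
For $\im z>0$, the matrix $G(z)=({\rm id}\otimes\tau)\big[(z-\sum_j\tilde A_j\otimes\xi_j)^{-1}\big]$ has negative definite imaginary part and solves the matrix Dyson equation
\begin{align}\label{eq:dyson}
G(z)^{-1}=zI-\Phi(G(z)).
\end{align}
\end{lem}

Inequality (\ref{eq:moments}) is \cite[Theorem 2.7]{BBvH} applied to $\sum_jg_j\tilde A_j$. The other two statements are standard; see \cite{BBvH,HT}.

The law $\mu$ has no closed form in general, and it may have gaps and an atom at zero. Nevertheless, the ratio of any two of its quantiles is at least as extreme as for the Marchenko--Pastur law.

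\begin{lem}\label{lem:star}
Let $s$ be the quantile function of the free singular value law of any matrices $A_1,\dots,A_d\in\C^{n_1\times n_2}$, and let $\gamma=n_1/n_2\le1$. Then $s(u)/q_\gamma(u)$ is nonincreasing on $(0,1)$.
\end{lem}

This relation between two laws is known as the star order \cite{MOA}. The last lemma is used only for the upper bounds on $m_*$.

\begin{lem}[\cite{Gordon}]\label{lem:gordon}
Let $N_1,N_2$ be norms on $\R^D$, both at most $\lambda\|\cdot\|_2$, and let $g$ be a standard Gaussian vector. If $2\lambda\sqrt d<\E N_2(g)-\E N_1(g)$, then there is a subspace of dimension $d$ on whose nonzero elements $N_1<N_2$.
\end{lem}

Indeed, for a standard Gaussian $D\times d$ matrix $\Xi$, the inequalities of Chevet and Gordon \cite{Gordon} give
\[
\E\max_{\|x\|_2=1}N_1(\Xi x)\le\E N_1(g)+\lambda\sqrt d,\qquad \E\min_{\|x\|_2=1}N_2(\Xi x)\ge\E N_2(g)-\lambda\sqrt d .
\]
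For some $\Xi$ the minimum exceeds the maximum. This $\Xi$ is injective, and we take its range.

\medskip
\emph{Proof for Theorem \ref{thm:subspace}:}
Write $L=L_{\gamma,p}$, $R_r=R_{r,p}$ and $d=\dim\V$. Suppose that the theorem is false. Then there is $\epsilon>0$ such that, along a subsequence, every nonzero $W\in\V$ has an index $r$ with
\begin{align}\label{eq:contrary}
R_r(W)<L(r/n_1)-\epsilon .
\end{align}

\noindent\textbf{Step 1: scaling.}
Choose $\delta\in(0,1/2)$ such that $L$ changes by less than $\epsilon/2$ on every interval of length $2\delta$, and let $k=\lfloor\delta n_1\rfloor$. Since $L(0)=0$, the index in (\ref{eq:contrary}) satisfies $r>2k$. Also $R_r(W)<1$, so $W$ has rank greater than $2k$. Let $P,Q$ and $B_j$ be given by Lemma \ref{lem:scaling}.

The matrices $P$ and $Q$ are contractions, and $W-PWQ$ has rank at most $2k$. Hence
\[
\sigma_i(PWQ)\le\sigma_i(W),\qquad\sigma_{i+2k}(W)\le\sigma_i(PWQ).
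\]
These inequalities give $R_{r-2k}(PWQ)\le R_r(W)$. By the choice of $\delta$, every nonzero $Z\in P\V Q$ therefore has an index $r'$ with
\begin{align}\label{eq:contrary2}
R_{r'}(Z)<L(r'/n_1)-\epsilon/2 .
\end{align}

\noindent\textbf{Step 2: a Gaussian element.}
Put $A_j=\sqrt{n_1/d}\,B_j$ and $Z=\sum_jg_jA_j\in P\V Q$. For large $n_1$, the parameters in Lemma \ref{lem:free} satisfy
\[
\sigma_0^2\le n_1/k\le2/\delta,\qquad v_0^2=2n_1/d\to0 .
\]
The free singular value laws have second moment $1$ and uniformly bounded supports. Along a further subsequence, they converge to a compactly supported law $\mu_\infty$ with second moment $1$.

Let $\hat\mu$ be the empirical law of the singular values of $Z$. By (\ref{eq:moments}), the even moments of $\E\hat\mu$ converge to those of $\mu_\infty$, so $\E\hat\mu\to\mu_\infty$ weakly. If $\phi$ is $1$-Lipschitz, then Mirsky's inequality shows that $\int\phi\,d\hat\mu$ is an $n_1^{-1/2}$-Lipschitz function of $Z$ in the Frobenius norm. It is thus a $d^{-1/2}$-Lipschitz function of $(g_j)$, and its variance is at most $1/d$. Hence $\hat\mu\to\mu_\infty$ weakly in probability.

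Let $s$ be the quantile function of $\mu_\infty$. The bounds on the even moments give uniform integrability of $x^p$, so
\begin{align}\label{eq:limit}
R_{\lfloor\beta n_1\rfloor}(Z)\to\Lambda(\beta):=\frac{\int_0^\beta s(u)^p\,du}{\int_0^1s(u)^p\,du}\qquad\text{in probability}.
\end{align}
The denominator is positive because $\mu_\infty$ has second moment $1$. The convergence is uniform in $\beta\in[0,1]$, since both sides are monotone and $\Lambda$ is continuous.

\noindent\textbf{Step 3: comparison.}
Quantile functions converge at continuity points of the limit, so Lemma \ref{lem:star} implies that $s/q_\gamma$ is nonincreasing. Fix $\beta\in(0,1)$ and let $a=s(\beta)/q_\gamma(\beta)$. Then $s\ge aq_\gamma$ on $(0,\beta)$ and $s\le aq_\gamma$ on $(\beta,1)$. It follows that $\Lambda(\beta)\ge L(\beta)$; when $a=0$, we have $\Lambda(\beta)=1$. Together with (\ref{eq:limit}), this contradicts (\ref{eq:contrary2}).
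$\hfill\square$

\medskip
\emph{Proof for Theorem \ref{thm:main}:}
We prove the three bounds in turn.

\noindent\textbf{a) The lower bound in (2).}
Let $\beta>\beta_*(\gamma)$, so that $L_{\gamma,1}(\beta)>1/2$. There is a constant $C$ such that, for large $n_1$, every subspace of dimension greater than $Cn_1$ contains a matrix $W$ with $2\|W\|_{(r)}>\|W\|_*$. Otherwise we could choose counterexamples with $\dim\V/n_1\to\infty$, contrary to Theorem \ref{thm:subspace}.

If $m<n_1n_2-Cn_1$, then $\mathcal N(\A)$ contains such a matrix. Write its singular value decomposition as $W=\sum_i\sigma_iu_iv_i^T$, and put
\[
X=-\sigma_1\sum_{i\le r}u_iv_i^T,\qquad Y=X+W .
\]
The singular values of $Y$ are $\sigma_1-\sigma_i$ for $i\le r$ and $\sigma_i$ for $i>r$. Thus $\|Y\|\le\sigma_1$ and
\[
\|Y\|_*=r\sigma_1-2\|W\|_{(r)}+\|W\|_*<r\sigma_1=\|X\|_* .
\]
A vector with $\ell_\infty$ norm at most $\sigma_1$ and $\ell_1$ norm at most $r\sigma_1$ is a convex combination of vectors with $r$ entries $\pm\sigma_1$ and all other entries zero. So $Y$ is a convex combination of matrices with the same singular values as $X$. This gives $f(Y)\le f(X)$.

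\noindent\textbf{b) Part (1).}
Apply Lemma \ref{lem:gordon} on $\R^{n_1\times n_2}$ with $N_1=2\|\cdot\|_{(r)}$, $N_2=\|\cdot\|_*$ and $\lambda=2\sqrt{n_1}$. By the Marchenko--Pastur law,
\[
\E N_2-\E N_1=\big(1-2L_{\gamma,1}(\beta)+o(1)\big)\,n_1\sqrt{n_2}\int_0^1q_\gamma(u)\,du .
\]
For $\beta<\beta_*(\gamma)$, we obtain a subspace of dimension at least $cn_1n_2$ that satisfies (\ref{eq:strong}).

\noindent\textbf{c) The upper bound in (2).}
Let $a_j$ be the mean length of a standard Gaussian vector in $\R^j$. Fix $j$ with $(1-2\beta)a_j\ge4$, and put $h=2^{j-1}$ and $J=\lfloor n_1/h\rfloor$. For $x=(x_1,\dots,x_J)\in(\R^j)^J$, let $W(x)$ be the block diagonal matrix with blocks $\Gamma_j(x_i)$ from (\ref{eq:clifford}), padded with zeros to size $n_1\times n_2$. Its singular values are the numbers $\|x_i\|_2$, each repeated $h$ times, and zeros.

Take $N_1(x)=2\|W(x)\|_{(r)}$, $N_2(x)=\|W(x)\|_*$ and $\lambda=2\sqrt{hn_1}$. For Gaussian $x$, each $\|x_i\|_2$ has variance at most $1$. Hence
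\[
\E N_2=hJa_j,\qquad\E N_1\le2ra_j+2h\sum_i\E\big|\|x_i\|_2-a_j\big|\le2ra_j+2hJ .
\]
So $\E N_2-\E N_1\ge n_1$ for large $n_1$. Lemma \ref{lem:gordon} gives a subspace satisfying (\ref{eq:strong}) of any dimension less than $n_1/(16h)$.
$\hfill\square$

\medskip
Theorem \ref{thm:main} gives the order of $n_1n_2-m_*$ on both sides of $\beta_*(\gamma)$. It does not give the leading constants. In particular, we do not claim that Gaussian operators minimize the number of measurements when $\beta<\beta_*(\gamma)$.

\section{Comparisons with the limit for sparse recovery}\label{sec:sparse}

For $\ell_1$ minimization with a Gaussian null space, Dwork, McSherry and Talwar \cite{DMT} showed that the largest recoverable fraction of nonzero entries is
\[
\beta_0=\mathbb P\big(|g|>\sqrt{2\log2}\big)=0.239\ldots,
\]
where $g$ is a standard Gaussian variable. The commutative version of our argument is much simpler, and shows that this limit also holds for arbitrary operators.

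\begin{prop}\label{prop:sparse}
For $\beta\in(\beta_0,1/2)$ there is a constant $C$ with the following property. If $\ell_1$ minimization recovers every $\lfloor\beta n\rfloor$-sparse vector in $\R^n$ from $m$ linear measurements, then $m\ge n-C$.
\end{prop}

\emph{Proof:}
Otherwise there are null spaces $\V\subset\R^n$ of dimension $d\to\infty$ in which no nonzero vector has half or more of its $\ell_1$ norm on $\lfloor\beta n\rfloor$ coordinates. Fix $0<\delta<\beta-\beta_0$ and let $k=\lfloor\delta n\rfloor$. Every nonzero vector in $\V$ has more than $k$ nonzero entries.

Repeat the proof of Lemma \ref{lem:scaling} with $T_1$ diagonal and $T_2=1$, and with the $(k+1)$-th largest absolute entry in place of $\sigma_{2k+1}$. We obtain a diagonal matrix $0\prec P\preceq I$ that differs from $I$ in at most $k$ places. Let $z$ be $\sqrt{n/d}$ times a standard Gaussian vector of $P\V$. Its coordinates have variances at most $n/k$, with average $1$.

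By the variance bound in Step 2 above, the empirical law of the $|z_i|$ converges in probability, along a subsequence, to the law of $t|g|$. Here $t\ge0$ is bounded and independent of $g$, and $\E t^2=1$. The event $\{|g|>a\}$ of probability $\beta-\delta$ carries the fraction $e^{-a^2/2}>1/2$ of $\E\,t|g|$. So, with high probability, more than half of $\|z\|_1$ lies on $\lfloor\beta n\rfloor-k$ coordinates. Adding the $k$ scaled coordinates gives a contradiction for $P^{-1}z\in\V$.
$\hfill\square$

\medskip
The two problems differ in two ways. Beyond the limit, $\ell_1$ minimization saves only a bounded number of measurements, while nuclear norm minimization still saves order $n$. The reason is the anticommuting structure in (\ref{eq:clifford}), which diagonal matrices cannot have. Also, the entries of a Gaussian vector always follow a scale mixture of one law, which makes the comparison immediate. A free singular value law need not be a scale mixture of $\rho_\gamma$, and Lemma \ref{lem:star} replaces that step.

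\section*{Appendix}
\appendix

\section{Proof for Lemma \ref{lem:scaling}}

Fix a basis $W_1,\dots,W_d$ of $\V$. For Hermitian matrices $0\prec T_1\preceq I_{n_1}$ and $0\prec T_2\preceq I_{n_2}$, let
\[
f(T_1,T_2)=\log\det\big[\re\Tr(W_i^*T_1W_jT_2)\big]_{i,j}-\frac dk\big(\log\det T_1+\log\det T_2\big).
\]
A change of basis alters $f$ by a constant.

We first show that $f$ attains its minimum. Take the basis orthonormal. By compactness, there is $c_0>0$ with $\sigma_{2k+1}(W)^2\ge c_0\|W\|_F^2$ on $\V$. Let $t_i$ be the $(k+1)$-th smallest eigenvalue of $T_i$. Then $T_i\succeq t_i\Pi_i$ for an orthogonal projection $\Pi_i$ of corank $k$. Since $W-\Pi_1W\Pi_2$ has rank at most $2k$,
\[
\Tr(W^*T_1WT_2)\ge t_1t_2\|\Pi_1W\Pi_2\|_F^2\ge c_0t_1t_2\|W\|_F^2\qquad(W\in\V).
\]
Also $\det T_i\le\lambda_{\min}(T_i)\,t_i^k$. Therefore
\[
f(T_1,T_2)\ge d\log c_0-\frac dk\log\big(\lambda_{\min}(T_1)\lambda_{\min}(T_2)\big).
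\]
So $f\to\infty$ as $T_1$ or $T_2$ becomes singular, and a minimizer exists.

At a minimizer, put $P=T_1^{1/2}$ and $Q=T_2^{1/2}$. Choose the basis so that the matrices $B_j=PW_jQ$ are orthonormal, and let $\Delta=\sum_jB_jB_j^*$, so that $\Tr\Delta=d$. For Hermitian $H$,
\[
\frac{d}{d\epsilon}f\big(P(I+\epsilon H)P,T_2\big)\Big|_{\epsilon=0}=\Tr\Big(H\Big(\Delta-\frac dkI\Big)\Big).
\]
This is nonnegative whenever the perturbation is feasible for small $\epsilon>0$. Every $H\preceq0$ is feasible, which gives $\Delta\preceq(d/k)I$. The orthogonal projection $H$ onto the range of $I-P$ is also feasible, which gives
\[
\frac dk\,{\rm rank}(I-P)\le\Tr(H\Delta)\le d .
\]
The same argument applies to $Q$.
$\hfill\square$

\section{Proof for Lemma \ref{lem:star}}

We express the distribution function and the density of $\mu$ through a matrix of angles, and then show that the extremal case has one angle on each diagonal block. To avoid boundary values of $G$, we work at
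\[
z=xe^{i\eta},\qquad x>0,\quad 0<\eta\le\pi/4,
\]
and let $\eta\to0$ at the end. The dimensions are fixed, and all $O(\eta)$ terms are uniform in $x$. We write $q=q_\gamma$ and $\rho=\rho_\gamma$, and $\Tr_1,\Tr_2$ for the traces over the diagonal blocks of sizes $n_1,n_2$. In Steps 3 to 5, $\{i,j\}=\{1,2\}$.

\medskip
\noindent\textbf{Step 1: the angles.}
The matrix $G=G(z)$ is block diagonal, because the even powers of $\sum_j\tilde A_j\otimes\xi_j$ are block diagonal and the odd powers have zero expectation. Following \cite{AEK}, let $B=-\im G\succ0$, and put
\[
K=B^{-1/2}(\re G)B^{-1/2},\qquad\Theta=\arccot K,\qquad S=\sin\Theta,\qquad T=B^{1/2}S^{-1/2},
\]
where $\arccot$ takes values in $(0,\pi)$. These matrices are block diagonal, $S\succ0$, and $G=Te^{-i\Theta}T^*$.

The map $F(Y)=T^*\Phi(TYT^*)T$ is self-adjoint for the trace inner product. It preserves positive semidefiniteness and exchanges the two diagonal blocks. Equation (\ref{eq:dyson}) becomes $e^{i\Theta}+F(e^{-i\Theta})=zT^*T$. Its real and imaginary parts give
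\begin{align}\label{eq:reim}
\cos\Theta+F(\cos\Theta)\succeq0,\qquad D:=S-F(S)=\tan\eta\,\big(\cos\Theta+F(\cos\Theta)\big)\succeq0 .
\end{align}
Since $F(S)\preceq S$, each set $\{Y:-tS\preceq Y\preceq tS\}$ is invariant under $F$. So the powers of $F$ are bounded. Being self-adjoint, $F$ is then a contraction in the Frobenius norm, and (\ref{eq:reim}) gives
\begin{align}\label{eq:D}
0\le\Tr D\le2n\tan\eta=O(\eta).
\end{align}
Self-adjointness also gives $\Tr_1(SF(S))=\Tr_2(SF(S))$, and hence
\begin{align}\label{eq:balance}
\Tr_1S^2-\Tr_2S^2=O(\eta).
\end{align}

\noindent\textbf{Step 2: the distribution in terms of the angles.}
We have $\Tr G(z)=\int(z-t)^{-1}d\nu(t)$, where $\nu=(n_2-n_1)\delta_0+n_1(\mu+\check\mu)$ and $\check\mu$ is the reflection of $\mu$. Define
\[
N(x)=\int\arg(z-t)\,d\nu(t),\qquad M(x)=-xN'(x)=-\im\big(z\Tr G(z)\big).
\]
If $x$ is not an atom of $\mu$, then
\begin{align}\label{eq:Nlimit}
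N(x)\to\pi n_1\,\mu((x,\infty))\qquad(\eta\to0).
\end{align}
By (\ref{eq:dyson}), $z\Tr G=n+\Tr(G\Phi(G))=n+\Tr(e^{-i\Theta}F(e^{-i\Theta}))$. Taking imaginary parts and using (\ref{eq:D}),
\begin{align}\label{eq:M}
M=2\Tr\big(\cos\Theta\,F(S)\big)=\Tr\sin2\Theta+O(\eta).
\end{align}
We also claim that
\begin{align}\label{eq:N}
N=\Tr\Theta-M/2 .
\end{align}
A related formula for the mass of spectral bands appears in \cite{AltEK}.

To prove (\ref{eq:N}), note that $\det G=|\det T|^2e^{-i\Tr\Theta}$ and that $\Theta$ is continuous in $z$. So $-\Tr\Theta$ is the imaginary part of a holomorphic branch of $\log\det G$ on the upper half-plane. By (\ref{eq:dyson}), the function
\[
-\log\det G+z\Tr G-\tfrac12\Tr(G\Phi(G))=-\log\det G+\tfrac12(z\Tr G+n)
\]
has derivative $\Tr G$. It therefore differs from $\int\log(z-t)\,d\nu(t)$ by a constant. As $z\to i\infty$, we have $\Theta\to(\pi/2)I$ and $z\Tr G\to n$, so both imaginary parts tend to $n\pi/2$. This proves (\ref{eq:N}).

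\medskip
\noindent\textbf{Step 3: an inequality between the two blocks.}
We show that for every real $t$,
\begin{align}\label{eq:icx}
\Tr_i\big[S^2(-K-t)_+\big]\le\Tr_j\big[S^2(K-t)_+\big]+t_-\Tr D .
\end{align}
Let $\Pi$ be the spectral projection of the $i$-th block of $K$ for the interval $(-\infty,-t)$. It commutes with $S$ and $K$, and $\cos\Theta=SK$. Pairing the first inequality in (\ref{eq:reim}) with $S\Pi\succeq0$, and using $S=F(S)+D$, we get
\begin{align*}
\Tr_i\big[S^2(-K-t)_+\big]&=-\Tr(S\Pi\cos\Theta)-t\Tr(S\Pi S)\\
&\le\Tr\big(S\Pi\,F(\cos\Theta)\big)-t\Tr\big(S\Pi\,(F(S)+D)\big)\\
&=\Tr\big(F(S\Pi)\,S(K-t)\big)-t\Tr(S\Pi D).
\end{align*}
The matrix $F(S\Pi)$ is supported on block $j$ and satisfies $0\preceq F(S\Pi)\preceq F(S)\preceq S$. So the first term is at most $\Tr_j[S^2(K-t)_+]$. Since $0\le\Tr(S\Pi D)\le\Tr D$, (\ref{eq:icx}) follows.

\medskip
\noindent\textbf{Step 4: the angles of the Marchenko--Pastur law.}
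Fix $u\in(0,1)$ and let $y=q(u)$. There is a nondegenerate triangle with sides $1,\sqrt\gamma,y$. Let $\varphi_1$ and $\varphi_2$ be its angles opposite to the sides $1$ and $\sqrt\gamma$, so that $\varphi_1+\varphi_2<\pi$. Its height over the side $y$ is $\omega=\sqrt\gamma\sin\varphi_1=\sin\varphi_2$, and $y=\sqrt\gamma\cos\varphi_1+\cos\varphi_2$. Heron's formula and (\ref{eq:mp}) give $2\omega=\pi\gamma\rho(y)$. We obtain
\begin{align}\label{eq:mpangles}
n_1\sin^2\varphi_1=n_2\sin^2\varphi_2,\qquad
M_0:=\sum_in_i\sin2\varphi_i=\pi n_1\,y\rho(y),\qquad
\sum_in_i\varphi_i-\frac{M_0}2=\pi n_1u .
\end{align}
For the last identity, the law of cosines gives $d(\varphi_1+\varphi_2)/dy=-1/\omega$. So the left side has derivative $-2n_2\omega=-\pi n_1\rho(y)$ in $y$, and it vanishes at $y=1+\sqrt\gamma$.

\medskip
\noindent\textbf{Step 5: the comparison.}
For $0\le\varphi\le\pi$, define
\begin{align}\label{eq:ell}
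\ell_i(\varphi)&=2\int_{\varphi_i}^\varphi\sin(t-\varphi_i)\sin(t+\varphi_j)\,dt\nonumber\\
&=\cos(\varphi_1+\varphi_2)\,(\varphi-\varphi_i)-\tfrac12\cos(\varphi_1-\varphi_2)\,(\sin2\varphi-\sin2\varphi_i)\nonumber\\
&\quad+\sin(\varphi_j-\varphi_i)\,(\sin^2\varphi-\sin^2\varphi_i).
\end{align}
The integrand is negative on $(0,\varphi_i)$ and positive on $(\varphi_i,\pi-\varphi_j)$, so $\ell_i\ge0$ on $[0,\pi-\varphi_j]$. The sum $\ell_i(\varphi)+\ell_j(\pi-\varphi)$ has zero derivative, so it equals $\ell_i(\pi-\varphi_j)\ge0$.

Let $\kappa_i=\cot\varphi_i$. Put $\psi_i(\kappa)=(1+\kappa^2)\,\ell_i(\arccot\kappa)$ for $\kappa\ge\kappa_i$, and $\psi_i(\kappa)=0$ for $\kappa\le\kappa_i$. Then
\begin{align}\label{eq:minorant}
\ell_i(\varphi)\ge\sin^2\varphi\,\big[\psi_i(\cot\varphi)-\psi_j(-\cot\varphi)\big],\qquad0<\varphi<\pi .
\end{align}
Indeed, the right side equals $\ell_i(\varphi)$ for $\varphi\le\varphi_i$, equals $0$ for $\varphi_i\le\varphi\le\pi-\varphi_j$, and equals $-\ell_j(\pi-\varphi)$ for $\varphi\ge\pi-\varphi_j$.

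We next check that $\psi_i$ is convex. By (\ref{eq:ell}), on $[\kappa_i,\infty)$ it is a quadratic polynomial plus a multiple of $(1+\kappa^2)\arccot\kappa$. The third derivative of the latter function is $-4(1+\kappa^2)^{-2}$, so $\psi_i''$ is monotone there. At $\kappa_i$, the nonnegative function $\psi_i$ vanishes together with its derivative, so $\psi_i''(\kappa_i+)\ge0$. At infinity, $\psi_i''\to2\ell_i(0)\ge0$. Hence $\psi_i''$ is nonnegative and bounded, and
\[
\psi_i(\kappa)=\int_{\kappa_i}^\infty(\kappa-t)_+\,\psi_i''(t)\,dt .
\]
We integrate (\ref{eq:icx}) against $\psi_j''(t)\,dt$ over $[\kappa_j,\infty)$. The error term involves only a bounded range of $t$, so (\ref{eq:D}) gives
\[
\Tr_i\big[S^2\psi_j(-K)\big]\le\Tr_j\big[S^2\psi_j(K)\big]+O(\eta).
\]
Applying (\ref{eq:minorant}) to the eigenvalues of each block of $\Theta$ and adding, we conclude that
\begin{align}\label{eq:positive}
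\Tr_1\ell_1(\Theta)+\Tr_2\ell_2(\Theta)\ge-O(\eta).
\end{align}

We now evaluate the left side by (\ref{eq:ell}). The $\sin^2$ terms have opposite coefficients on the two blocks, so they contribute $O(\eta)$ by (\ref{eq:balance}) and (\ref{eq:mpangles}). For the other terms we use (\ref{eq:M}), (\ref{eq:N}) and (\ref{eq:mpangles}). Inequality (\ref{eq:positive}) becomes
\begin{align}\label{eq:tangent}
\sin\varphi_1\sin\varphi_2\,\big(M(x)-M_0\big)\le\cos(\varphi_1+\varphi_2)\,\big(N(x)-\pi n_1u\big)+O(\eta).
\end{align}
The error is uniform in $x>0$, and in $u$ on compact subsets of $(0,1)$.

\medskip
\noindent\textbf{Step 6: integration.}
Fix $0<a<b<1$, and put $w(x)=N(x)/(\pi n_1)$. At a point where $w(x)\in[a,b]$, we apply (\ref{eq:tangent}) with $u=w(x)$. The first term on the right vanishes, and we get
\[
-xw'(x)\le y\rho(y)+O(\eta),\qquad y=q(w(x)).
\]
Let $\bar w$ be $w$ truncated to $[a,b]$. Since $q'(u)=-1/\rho(q(u))$, the locally Lipschitz function $\log q(\bar w(x))$ satisfies
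\[
x\frac{d}{dx}\log q(\bar w(x))\le1+O(\eta)
\]
almost everywhere. Thus, for $0<x<x'$,
\begin{align}\label{eq:ratio}
\frac{q(\bar w(x'))}{q(\bar w(x))}\le\Big(\frac{x'}x\Big)^{1+O(\eta)} .
\end{align}

We must show that $s(a)/q(a)\ge s(b)/q(b)$, and we may assume $s(b)>0$. Choose $0<x<s(b)$ and $x'>s(a)$ that are not atoms of $\mu$. Then $\mu((x,\infty))>b$ and $\mu((x',\infty))\le a$. By (\ref{eq:Nlimit}), $\bar w(x)\to b$ and $\bar w(x')\to a$ as $\eta\to0$. So (\ref{eq:ratio}) gives $q(a)/q(b)\le x'/x$. Letting $x\uparrow s(b)$ and $x'\downarrow s(a)$ completes the proof.
$\hfill\square$

\end{document}
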